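# Critical Exponents of a Simulated Annealing Algorithm for Unconstrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulated annealing with temperature $\alpha[f(Y_k)-f_k^*+t_k]^g$, where $f_k^*$ is the record value and the deterministic offsets $t_k>0$ decrease to 0. On a compact convex region with a unique, interior, nondegenerate global minimum, Locatelli (2000) proved convergence for every $g>1$ when $t_k$ decreases slowly enough. We determine how far this result extends to the whole of $R^d$. Candidates are uniform in a ball of fixed radius. The objective is smooth, has regular polynomial growth, and has finitely many local minima, all nondegenerate and with distinct values. It is proved that some choice of $\alpha$ and $\{t_k\}$ gives convergence in probability for all such objectives, from every nonoptimal starting point, if and only if $d=1$, or $d=2$ and $g\le3$, or $d\ge3$ and $g\le1$. Outside this range a single polynomial defeats every choice.

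**Key words:** Simulated annealing; Unconstrained global optimization; Cooling schedule; Critical exponent

## 1. Introduction

The unconstrained global optimization problem asks for the value
$$f^*=\min_{x\in R^d}f(x).$$
Simulated annealing [11] approaches it by a random local search in which a parameter, the temperature, decides how often ascent steps are accepted. Bohachevsky, Johnson and Stein [2] took the temperature to be a power of the excess of the current value over an estimate of $f^*$. We study the version analysed by Locatelli [13], with uniform candidates. Let $S(x,R)$ be the closed ball with centre $x$ and radius $R$.

1. Choose $Y_0$ and set $k:=0$.
2. Compute the record $f_k^*=\min_{0\le i\le k}f(Y_i)$ and the temperature
$$c_k=\alpha[f(Y_k)-f_k^*+t_k]^g.\tag{1}$$
3. Draw $X_{k+1}$ uniformly in $S(Y_k,R)$, and an independent standard exponential variable $\xi_{k+1}$.
4. Set $Y_{k+1}:=X_{k+1}$ if $f(X_{k+1})\le f(Y_k)+c_k\xi_{k+1}$, and $Y_{k+1}:=Y_k$ otherwise. Increase $k$ and return to Step 2.

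Step 4 is the Metropolis rule. With $B_\epsilon=\{x:f(x)\le f^*+\epsilon\}$, the property of interest is
$$\forall\epsilon>0\qquad\lim_{k\to\infty}P[Y_k\in B_\epsilon]=1.\tag{2}$$
In [13] the search is confined to a compact convex set, and (2) is proved when
$$t_k\ge\Gamma(\log k)^{-1/g}\tag{3}$$
for a problem-dependent $\Gamma>0$. A condition on $g$ is also imposed. Every $g>1$ satisfies it if the global minimum is unique, interior and nondegenerate. Related algorithms with known $f^*$ are treated in [14].

When the temperature depends only on time, compactness is known to be inessential (see [1, 8, 9]). For the annealing diffusion, Fournier, Monmarché and Tardif [7] located the transition to escape to infinity at growth as slow as $\log\log\|x\|$. State-dependent temperatures on $R^d$ are studied in [3, 6], with a bounded state-dependent term. A power of the excess is used in [5], on a periodic domain. To our knowledge, the convergence of (1) on an unbounded region has not been analysed.

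We show that (1) has a critical exponent, equal to $\infty$, $3$ and $1$ in dimensions $1$, $2$ and $d\ge3$ respectively. For $g>1$ the algorithm behaves like a free random walk far from the origin, so it may be lost when $d\ge3$. When $d\le2$ it returns, but slowly. It must then leave local minima infinitely often, and yet leave the global minimum only rarely. In the plane these requirements fix the exit rate to within a factor of about $\log k$. We prove that the exit rates of all nondegenerate minima agree this closely exactly when $g\le3$.

Section 2 gives the assumptions and an example. Section 3 states seven lemmas and derives the theorems from them. The remaining proofs are in the Appendix.

## 2. Objective functions and their wells

The first assumption replaces compactness.

ASSUMPTION 1. *The function $f$ is of class $C^\infty$ and, for some $C$ and all large $\|x\|$,*
$$0<f(x)\le x\cdot\nabla f(x),\qquad\|x\|\,\|\nabla f(x)\|+\|x\|^2\|\nabla^2f(x)\|\le Cf(x).$$

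Every nonconstant polynomial with a positive definite leading form satisfies it. The second assumption concerns the minima.

ASSUMPTION 2. *The function $f$ has finitely many local minima. Their Hessians are positive definite and their values are distinct.*

Both assumptions are in force throughout, and $x^*$ denotes the global minimum. Note that [13] applies to such an $f$, with any $g>1$, on any large ball.

Fix $d$, $R$ and $g>0$. A *schedule* consists of $\alpha>0$ and a deterministic, positive, nonincreasing sequence $t_k\to0$. Formulae for $t_k$ are meant for large $k$. A schedule is *universal* if (2) holds for every $f$ satisfying Assumptions 1 and 2 and every $Y_0\ne x^*$. The exclusion of $Y_0=x^*$ is used in the convergence proofs only when $g<1$.

The letters $c,C$ denote positive constants which may change from line to line. They never depend on the iteration, the past of the algorithm, or the offset $t$ introduced below. We write $A\asymp B$ for $cB\le A\le CB$. Lebesgue measure is normalized so that $S(0,R)$ has measure 1.

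Let $z$ be a local minimum. Its *well* $W$ of depth $\epsilon$ is the component of $\{f<f(z)+\epsilon\}$ containing $z$. The *level* of $x\in W$ is $f(x)-f(z)$. Let $V(u)$ be the measure of the set of points of $W$ with level at most $u$. In Morse coordinates this set is a ball, over which the odd terms of the Jacobian integrate to zero. Hence
$$V'(u)=\rho_zu^{d/2-1}\bigl(1+\beta_zu+O(u^2)\bigr),\qquad\rho_z>0.\tag{4}$$
We call $z$ a *trap* if it is the only minimizer of $f$ over $S(z,R)$. In particular $x^*$ is a trap, and its well is denoted by $W^*$.

We always take $\epsilon<1$ so small that:

- $W\subset S(z,R/16)$ and $W^*=\{f<f^*+\epsilon\}$;
- the last factor in (4) lies in $[1/2,2]$;
- if $z$ is a trap, then $f\ge f(z)+\epsilon$ at all points outside $W$ within distance $R$ of $W$.

The coefficient $\beta_z$ will decide the planar case, through the following example.

OBSERVATION 1. *Let $d=2$ and $f(x)=p(x/R)$, where*
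$$p(x_1,x_2)=x_1^6+x_2^6-3x_1^2+x_2^2-\mu x_1x_2^4-\nu x_1.$$
*If $\mu>0$ is small and $\nu>0$ is small enough in terms of $\mu$, then $f$ satisfies Assumptions 1 and 2 and has a trap $z\ne x^*$ with $\beta_z<\beta_{x^*}$.*

*Proof.* We may take $R=1$. For $\mu=\nu=0$ the critical points are a saddle at the origin and two traps at $(\pm1,0)$, all nondegenerate. The perturbation has lower degree, so this picture persists for small $\mu,\nu$.

By (4), $\int_We^{-(f-f(z))/s}=\rho_zs(1+\beta_zs+O(s^2))$ as $s\to0$. Laplace's method then gives
$$\beta_z=\tfrac12E[f_3(w)^2]-E[f_4(w)].$$
Here $f_j$ is the Taylor term of degree $j$ at $z$, and $w$ is centred Gaussian with covariance $(\nabla^2f(z))^{-1}$.

For $\nu=0$ the expansions at $(\pm1,0)$ are mirror images up to degree four, except for the terms $\mp\mu x_2^4$. Hence $\beta_{(1,0)}-\beta_{(-1,0)}=3\mu/2$. A small $\nu>0$ keeps this difference positive and makes the right-hand minimum the global one. ∎

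While the algorithm is in $W$, it can be compared with a one-dimensional chain. For an *offset* $t>0$ put
$$T(u)=\alpha(u+t)^g.$$
The *level chain* draws a candidate $v$ whose law is $dV$ on $[0,\epsilon)$, plus an atom of mass $1-V(\epsilon)$ at a point $\bar v\ge\epsilon$. It moves from $u$ to $v$ if $v\le u+T(u)\xi$, and it stops at the first time $\tau$ at which it accepts $\bar v$. The *fast* version has $\bar v=\epsilon$, and the *slow* version has $\bar v=\max_{S(z,2R)}f-f(z)$. Let $a(u)$ be the probability of a move from $u$, and put
$$M(t)=E_0[\tau].$$
We write $M_z$, or $M_*$ for $z=x^*$, when the minimum matters.

In $W$ the algorithm itself has offset $s_k=t_k+f(z)-f_k^*$. Drive the level chain by the algorithm's variables $\xi_k$ and candidate levels, counting any candidate outside $W$ as $\bar v$. After the algorithm leaves $W$, use independent variables.

Suppose two processes driven in this way are ordered, and the higher one has the larger offset. A candidate accepted by the lower one is accepted by both. A candidate accepted only by the higher one lies above the lower one. The order is therefore preserved, as for independence samplers in [4]. This gives two comparisons.

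**(C1)** While $s_k\ge t$, the algorithm leaves $W$ no later than the slow chain started at 0 stops.

**(C2)** If $z$ is a trap, $s_k\le t$, and the algorithm starts no higher than the fast chain, then it stays in $W$, no higher than that chain, until the chain stops.

The mean exit time will be expressed through the following sum over ascending paths, in which $u_{n+1}=\epsilon$:
$$Z(t;\lambda,\epsilon)=t^{-g}\sum_{n\ge0}\ \int\limits_{0<u_0<t^g<u_1<\dots<u_n<\epsilon}\exp\Bigl\{-\sum_{i=0}^n\frac{u_{i+1}-u_i}{T(u_i)}\Bigr\}\prod_{i=1}^n\lambda(u_i)\,du_0\cdots du_n.\tag{5}$$
For a fixed positive continuous $\lambda$ on $(0,\epsilon]$, this is continuous in $t$. Let $Z_0(t)$ be its value for $\lambda(u)=1/u$ and $\epsilon=1$. The function $Z_0$ depends only on $\alpha$ and $g$.

## 3. Convergence and nonconvergence of the algorithm

The first lemma describes excursions to infinity. Put $h(r)=(1+r)^2$ if $g\le1$. If $g>1$, put
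$$h(r)=\begin{cases}1+r&d=1,\\1+\log(1+r)&d=2,\\1&d\ge3.\end{cases}$$
In all cases $h(r+s)\le h(r)h(s)$, and $h(yr)\le y^2h(r)$ for $y\ge1$. When $g=1$ we assume in the lemmas that $\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(d,R)>0$ is the smaller of the thresholds found in Appendices A and B.

LEMMA 1. *Let $K=S(0,r_0)$ with $r_0$ large, and let $\sigma$ be the number of iterations needed to reach $K$ from the current point $x$. The following bounds hold conditionally on any past.*

*(i) If $g\le1$, then $E[\sigma]\le Ch(\|x\|)$.*

*(ii) If $g\le1$ or $d\le2$, then $P[\sigma>n]\le Ch(\|x\|)/h(\sqrt n)$.*

*(iii) If $g>1$ and $\|x\|\ge r_0+R$, then $P[\sigma>n]\ge c/h(\sqrt n)$.*

We take $K$ to contain $S(z,2R)$ for every local minimum $z$. The next two lemmas hold for both versions of the level chain.

LEMMA 2. *(i) For $t\le1$ we have $a(0)\ge ct^{gd/2}$ and*
$$\frac1{2\lceil2M(t)/n\rceil}-e^{-na(0)}\le P_0[\tau\le2n]\le\frac{2n}{M(t)}.$$

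*(ii) Let $g>1$ and $p\ge1$, or let $g=1$ and $p=4d+12$. There is $\epsilon_1\in(0,\epsilon)$ such that, for $t,u\le\epsilon_1$,*
$$P_u[\tau\le n]\le(u^p+nt^p)/\epsilon_1^p.$$

LEMMA 3. *Let $g>1$ and $L=L(t)=t^{1-g}/(\alpha(g-1))$. The following hold as $t\to0$.*

*(i) $M(t)\asymp1/Z(t;V'/V,\epsilon)$, and $M(t-t^{g+1})\le CM(t)$.*

*(ii) $L+c\sqrt L\le\log M(t)\le L+C\sqrt L\log L$.*

*(iii) If $d=2$ and $g\le3$, then $M(t)Z_0(t)=t^{o(1)}$.*

*(iv) If $d=2$, $g>3$, $\beta_z<\beta_{x^*}$, and $\epsilon$ is small enough in terms of $f$ and $R$, then*
$$M_z(t)\ge M_*(t)\exp\{t^{-(g-3)/4}\}.$$

The leading term $L$ is $\int_0^\infty du/T(u)$. Integrals of this kind appear as effective energies in [3, 6]. Parts (iii) and (iv) concern much smaller terms, and they are the source of the exponent 3.

The next lemma is a series test in the spirit of Hajek [10]. We say that the algorithm is *absorbed* in $W$ if $Y_k\in W$ for all large $k$.

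LEMMA 4. *Let $g>1$ and $\hat t_j\asymp j^{-1/(g-1)}$.*

*(i) If $t_{2^j}\ge\hat t_j$ for large $j$ and $\sum_j2^j/M(\hat t_j)=\infty$, then absorption in $W$ has probability 0.*

*(ii) If $t_{2^j}\le\hat t_j$ for large $j$, $\sum_j2^j/M(\hat t_j)<\infty$, $z$ is a trap and $Y_0\in W$, then with positive probability the algorithm never leaves $W$.*

LEMMA 5. *Let $g\le1$ or $d\le2$. If every nonglobal local minimum has a well in which absorption has probability 0, then $f_k^*\to f^*$ almost surely.*

The last two lemmas weigh exits from $W^*$ against the time needed to return.

LEMMA 6. *Let $t_k\asymp(\log k)^{-\gamma}$, where either $g>1$, $d\le2$ and $\gamma>0$, or $g=\gamma=1$. Suppose that $f_k^*\to f^*$ almost surely. Put $H=\lceil\exp\sqrt{\log k}\,\rceil$ and $n_k=t_k^{-gd/2}\log k$. Then, with $M_*$ referring to the fast chain,*
$$P[Y_k\notin W^*]\le o(1)+Ch(n_k)^2\sum_{i=H}^k\frac1{M_*(t_i)\,h(\sqrt{k-i})}.\tag{6}$$

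LEMMA 7. *Let $g>1$ and $d\le2$. Let $\bar t_k\asymp(\log k)^{-1/(g-1)}$ satisfy $M_*(\bar t_k)h(\sqrt k)=o(k)$. If (2) holds, then $t_k<\bar t_k$ for all large $k$.*

Lemmas 1–7 are proved in Appendices A–G. We first draw the negative conclusions.

THEOREM 1. *Let Assumptions 1 and 2 hold and let $g>1$.*

*(a) If $d\ge3$, then (2) fails for every $f$, every schedule and every $Y_0$. If $Y_0\ne x^*$, then with positive probability even the record does not tend to $f^*$.*

*(b) If $d\le2$ and (2) holds for some $f$ and $Y_0$, then*
$$\liminf_{k\to\infty}\frac{t_k^{1-g}}{\alpha(g-1)\log k}\ge\frac d2.$$
*In particular, (2) fails under (3) for every $\Gamma>0$.*

*(c) Let $d=2$ and $g>3$, and let $f$ have a trap $z$ with $\beta_z<\beta_{x^*}$. There is a neighbourhood of $z$ such that (2) fails for every $Y_0$ in it and every schedule.*

*Proof.* (a) All temperatures are positive, so the set $\{\|x\|\ge r_0+R\}$ is reached with positive probability. By Lemma 1(iii), with positive probability only finitely many iterates lie in $K\supset W^*$. If $Y_0\ne x^*$, almost surely none of them equals $x^*$.

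(b) For $0<\theta<d/2$ define $\bar t_k$ by $L(\bar t_k)=\theta\log k$. Lemma 3(ii) gives $M_*(\bar t_k)=k^{\theta+o(1)}$, while $h(\sqrt k)=k^{1-d/2+o(1)}$. By Lemma 7, $t_k<\bar t_k$ for large $k$, which proves the inequality. Under (3) the lower limit is 0.

(c) Let $Y_0$ lie in a well of $z$ to which Lemma 3(iv) applies, and suppose that (2) holds. By Lemma 3(i), (ii) and the continuity of $Z$, we can choose $\bar t_k\asymp(\log k)^{-1/(g-1)}$ with $M_*(\bar t_k)\asymp k/\log^2k$. Lemma 7 gives $t_k<\bar t_k$ for large $k$. By Lemma 3(iv),
$$\frac{2^j}{M_z(\bar t_{2^j})}\le Cj^2\exp\bigl\{-cj^{(g-3)/(4(g-1))}\bigr\},$$
which is summable. By Lemma 4(ii), with positive probability the algorithm never leaves the well of $z$. This contradicts (2). ∎

In the remaining cases universal schedules can be written down.

THEOREM 2. *Each of the following schedules is universal.*

*(a) For $g<1$ and any $d,\alpha$: $\ t_k=(k\log\log k)^{-2/(gd)}$.*

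*(b) For $g=1$, any $d$, and $\alpha\le\alpha_0(d,R)$: $\ t_k=1/\log k$.*

*(c) For $1<g\le3$, $d=2$ and any $\alpha$: $\ t_k$ is the smallest positive solution of $Z_0(t)=1/(k\sqrt{\log k})$.*

*(d) For $g>1$, $d=1$ and any $\alpha$: $\ t_k=[\theta\alpha(g-1)\log k]^{-1/(g-1)}$ with $\frac12\le\theta<1$. No other $\theta>0$ gives a universal schedule.*

*Proof.* Part (a) rests on a different mechanism and is proved in Appendix H. In the other cases we exclude absorption, so that Lemma 5 applies, and then show that the right-hand side of (6) tends to 0. Since the depth of $W^*$ is arbitrarily small, this proves (2).

(b) Take $\epsilon\le\alpha/2$ so small that the well $W'$ of depth $2\epsilon$ is also defined. From $W$, a candidate in $W'\setminus W$ is accepted with probability at least $e^{-2\epsilon/(\alpha t_k)}\ge1/k$. Hence absorption has probability 0.

Lemma 2(ii) gives $M_*(t)\ge ct^{-p}$ with $p=4d+12$. Moreover $t_H\le(\log k)^{-1/2}$ and $h(n_k)^2\le C(\log k)^{2d+4}$. The last term of (6) is therefore $O((\log k)^{2d+5-p/2})=o(1)$.

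(c) By Lemma 3(ii), (iii), $\log(1/Z_0(t))\sim L(t)$. Thus $t_k$ exists for large $k$, is nonincreasing, and satisfies $t_k\asymp(\log k)^{-1/(g-1)}$. For every well of every $f$, Lemma 3(iii) gives
$$M(t_k)=k(\log k)^{1/2+o(1)}.$$
The series in Lemma 4(i), with $\hat t_j=t_{2^j}$, has terms $j^{-1/2+o(1)}$ and diverges. In (6) we have $h(n_k)=O(\log\log k)$, and the sum is at most
$$\frac C{\log k}\sum_{H\le i\le k/2}\frac1{i(\log i)^{1/4}}+\sum_{k/2<i\le k}\frac1{i(\log i)^{1/4}}=O\bigl((\log k)^{-1/4}\bigr).$$

(d) Here $L(t_k)=\theta\log k$, so Lemma 3(ii) gives
$$k^\theta e^{c\sqrt{\log k}}\le M(t_k)\le k^{\theta+o(1)}.$$
For $\theta<1$, Lemma 4(i) excludes absorption. For $\theta\ge1/2$, the sum in (6) is at most
$$e^{-c\sqrt{\log H}}\sum_{i=1}^k\frac1{\sqrt i\,(1+\sqrt{k-i})}\le Ce^{-c(\log k)^{1/4}},$$
while $h(n_k)$ is bounded by a power of $\log k$. This proves universality for $1/2\le\theta<1$.

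Values $\theta<1/2$ are excluded by Theorem 1(b). For $\theta\ge1$, Lemma 4(ii) applies to any function with a nonglobal trap, such as the restriction of the function in Observation 1 to $x_2=0$. ∎

The main result now follows.

THEOREM 3. *For the class of objectives defined by Assumptions 1 and 2, a universal schedule exists if and only if*
$$d=1,\qquad\text{or}\qquad d=2\text{ and }g\le3,\qquad\text{or}\qquad d\ge3\text{ and }g\le1.$$
*In every other case there are one polynomial in the class and one nonempty open set of starting points for which all schedules fail.*

*Proof.* Existence is Theorem 2. For nonexistence, apply Theorem 1(a) to $\|x\|^2$ and Theorem 1(c) to the polynomial of Observation 1. ∎

## 4. Conclusion

Compactness is essential in the convergence theorem of [13]. On $R^d$, with $g>1$ and uniform candidates, the schedules (3) fail for every objective in our class, including $\|x\|^2$. Faster cooling restores convergence for every $g>1$ on the line, and exactly for $g\le3$ in the plane. In higher dimensions the usable exponents are $g\le1$, the complement of the range obtained in [13] for nondegenerate minima. Whenever a universal schedule exists, Theorem 2 supplies one that needs no information about the objective.

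## Appendix

### A. PROOF OF LEMMA 1

We use Lyapunov functions in the manner of Lamperti [12]. Let $x=Y_k$ have large norm, let $\Delta=Y_{k+1}-x$, and let $w$ be uniform on $S(0,R)$. Assumption 1 gives $f(x)\ge c\|x\|$, $f\asymp f(x)$ on $S(x,R)$, and $\|\nabla f(x)\|\asymp f(x)/\|x\|$. Since $f^*\le f_k^*\le f(Y_0)$, we have $c_k=\alpha[f(x)+O(1)]^g$ uniformly over the past.

*The case $g\le1$.* Put $\mathbf n=\nabla f(x)/\|\nabla f(x)\|$, $q=\|\nabla f(x)\|/c_k$ and $\varphi(s)=\min\{1,e^{-s}\}$. The candidate $x+w$ is accepted with probability
$$\varphi\bigl(q[\mathbf n\cdot w+O(1/\|x\|)]\bigr).$$
The function $\varphi$ is bounded, monotone and Lipschitz, and $\mathbf n\cdot w$ has a bounded density. Dropping the error term therefore changes this probability by $O(\min\{q,1\}/\|x\|)$ in mean absolute value. By symmetry,
$$E[w\varphi(q\,\mathbf n\cdot w)]=-\psi(q)\mathbf n,\qquad\psi(q)=E[w_1^+(1-e^{-qw_1^+})]\ge\psi(1)\min\{q,1\}.$$
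As $x\cdot\mathbf n\ge f(x)/\|\nabla f(x)\|\ge c\|x\|$, we obtain
$$E[x\cdot\Delta]\le-\tfrac12\psi(1)\min\{f(x)/c_k,\ c\|x\|\}.$$
For large $\|x\|$ this is at most $-R^2$ if $g<1$, or if $g=1$ and $\alpha\le\psi(1)/(4R^2)$. Then $\|Y_k\|^2$ has drift at most $-R^2$ outside $K$. This gives (i), and (ii) follows from Markov's inequality.

*The case $g>1$.* Every candidate is rejected with probability at most $Cf(x)^{1-g}/\|x\|\le C\|x\|^{-g}$. Write $r=\|x\|$, and let $\phi(r)$ be $r$, $\log r$ or $-r^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$. Fix $0<\eta<\min\{1,g-1\}$. As $\phi$ is harmonic, Taylor's formula shows that the drift of $\phi(r)\pm r^{2-d-\eta}$ is
$$\pm\frac{R^2}{2(d+2)}\,\eta(d-2+\eta)\,r^{-d-\eta}+O(r^{-d-1}+r^{1-d-g}).$$
Thus, outside $K$, one sign gives a submartingale $\phi_1$ and the other a supermartingale $\phi_2$. Both functions are asymptotic to $\phi$ and are increasing on $[r_0-R,\infty)$ when $r_0$ is large.

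If $d\ge3$, then $-\phi_1$ is a positive supermartingale. From $\|x\|\ge r_0+R$, the probability of ever reaching $K$ is at most $\phi_1(r_0+R)/\phi_1(r_0)<1$. This is (iii).

Let $d\le2$, so that $\phi_1\asymp\phi_2\asymp h$. For $r_0<\|x\|<\rho$, let $\sigma'$ be the exit time from the shell $\{r_0<\|y\|<\rho\}$, and let $\pi$ be the probability of an outward exit. The drift of $\|Y_k\|^2$ outside $K$ is at least $c$. Optional stopping gives
$$\pi\le Ch(\|x\|)/h(\rho),\qquad cE[\sigma']\le r_0^2+\pi(\rho+R)^2.$$
With $\rho=\sqrt n$, the bound $P[\sigma>n]\le\pi+E[\sigma']/n$ proves (ii). For $\|x\|\ge\sqrt n$, (ii) is trivial.

If $\|x\|\ge r_0+R$, the submartingale shows that a point $y$ with $\|y\|\ge\rho$ is reached before $K$ with probability at least $c/h(\rho)$. From then on, $\|Y_k-y\|^2$ has drift at most $C$ while $Y_k\in S(y,\|y\|/2)$. This ball is left within $n$ iterations with probability at most $Cn/\rho^2$. Taking $\rho$ to be a large multiple of $\sqrt n$ proves (iii). ∎

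### B. PROOF OF LEMMA 2

(i) For small $t$ we have $a(0)\ge e^{-1/\alpha}V(t^g)$, and $a(0)$ increases with $t$. This gives the first bound. By monotonicity $P_u[\tau>2n]\le P_0[\tau>2n]$ for all $u$. Hence $M\le2n/P_0[\tau\le2n]$.

For the lower bound put $l=\lceil2M/n\rceil$, so that $P_0[\tau\le ln]\ge1/2$. At time $in$ start a new copy from 0, driven by the same variables. At its first move it merges with the original chain, if that chain is still running. If $(i+1)n<\tau\le(i+2)n$, the copy has therefore either made no move in $n$ steps or stopped within $2n$ steps. So each of the $l$ intervals of length $n$ contains $\tau$ with probability at most $P_0[\tau\le2n]+e^{-na(0)}$. The bound follows.

(ii) Let $t\le u\le\epsilon_1$ and $\omega=T(u)/u\le\alpha2^gu^{g-1}$. By (4), the drift of the $p$th power of the level at $u$ is at most
$$\rho_zu^{p+d/2}\Bigl[2\int_1^\infty(s^p-1)s^{d/2-1}e^{-(s-1)/\omega}ds-\frac12\int_0^1(1-s^p)s^{d/2-1}ds\Bigr]+\bar v^{\,p}e^{-(\epsilon-u)/(\omega u)}.$$
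The bracket is at most $-c$ once $\omega$ is below a threshold depending only on $p$ and $d$. This is ensured by a small $\epsilon_1$ if $g>1$, and by a small $\alpha_0$ if $g=1$. For small $\epsilon_1$ the last term is negligible, so the drift is nonpositive.

At $u<t$ the drift is at most $t^p$, by comparison with a chain at $t$. Stopping when the level first exceeds $\epsilon_1$ gives the result. ∎

### C. PROOF OF LEMMA 3

Put $b=t^g$ and $\kappa(u,v)=e^{-(v-u)/T(u)}$ for $u\le v$. This kernel increases in $u$ and decreases in $v$. On $[b,\epsilon)$ we have $T(v)\le Cv$, and (4) gives
$$V(v)\le a(v)\le V(v)\bigl(1+CT(v)/v\bigr).\tag{7}$$
Indeed, ascents within the well contribute at most $CT(v)v^{d/2-1}$. The atom contributes at most $e^{-\epsilon/(2T(v))}\le CT(v)^{1+d/2}$ when $v\le\epsilon/2$. For $v>\epsilon/2$ the bound is trivial.

We abbreviate $Z(\lambda)=Z(t;\lambda,\epsilon)$. The proof uses three remarks. The first reduces the exit problem to ascending paths.

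REMARK 1. *We have $c/Z(V'/V)\le M(t)\le C/Z(V'/a)$.*

*Proof.* Let $G$ be the expected occupation measure before $\tau$ of the chain started at 0. Its total mass is $M$. Put
$$J(v)=\int_{[0,v)}\kappa(u,v)\,G(du).$$
As many moves start in a subset of $(0,\epsilon)$ as end in it, so
$$a(v)\,G(dv)=\bigl[J(v)+G([v,\epsilon))\bigr]\,dV(v).\tag{8}$$
The level $v$ is crossed downwards no more often than upwards. Since $T$ is increasing, this gives
$$V(v)\,G([v,\epsilon))\le J(v)\,[a(v)-V(v)].$$
Substitution in (8) yields
$$\frac{V'(v)}{a(v)}J(v)\le\frac{G(dv)}{dv}\le\frac{V'(v)}{V(v)}J(v).\tag{9}$$

For $v\le b$, the bracket in (8) lies between $e^{-1/\alpha}M$ and $M$, and $a(v)\asymp V(b)$. Thus $G$ has density $\asymp M/b$ on $[b/2,b]$. By the monotonicity of $\kappa$,
$$\int_{[0,b]}\kappa(u,v)\,G(du)\asymp\frac Mb\int_0^b\kappa(u,v)\,du\qquad(v>b).$$
Insert this and (9) in the definition of $J$. Iterating the resulting Volterra inequalities gives
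$$cMZ(V'/a)\le J(\epsilon)\le CMZ(V'/V).$$

It remains to show that $J(\epsilon)\asymp1$. The chain stops exactly once, and it stops from $u$ with probability at most $\kappa(u,\epsilon)$. Hence $J(\epsilon)\ge1$. On $[\epsilon/2,\epsilon)$ the stopping probability is at least $c$, so $G([\epsilon/2,\epsilon))\le C$. By (9), $J(v)\le C$ for some $v$ in this interval. Then $J(\epsilon)\le J(v)+G([v,\epsilon))\le C$. ∎

From now on $\lambda(v)\asymp1/v$ on $(b,\epsilon)$. This covers $V'/V$, $V'/a$ and $1/v$. Normalizing the integrand of (5) gives a probability law on paths, with expectation $E_\lambda$. By Jensen's inequality,
$$\log\frac{Z(\lambda')}{Z(\lambda)}\ge E_\lambda\sum_{i=1}^n\log\frac{\lambda'(u_i)}{\lambda(u_i)}.\tag{10}$$

The sum in the exponent of (5) is an upper Riemann sum for $\int_{u_0}^\epsilon ds/T(s)=L+O(1)$. Let $D\ge0$ be its excess over this integral.

Introduce the coordinate $\zeta(u)=(u+t)^{(1-g)/2}$. The product $|du/d\zeta|\cdot|d(1/T)/d\zeta|$ is constant, both factors are powers of $\zeta$, and $\zeta\ge c$. Hence, for fixed $A\ge1$, every interval $I\subset[0,\epsilon]$ of $\zeta$-length at most $4A$ satisfies
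$$|I|\,\bigl(\max_I1/T-\min_I1/T\bigr)\le C_A.\tag{11}$$
Divide $(b,\epsilon)$ into cells $I_1,\dots,I_l$, numbered from the top, of equal $\zeta$-length in $[A,2A]$. Then $l\le C\sqrt L$, and each cell has length at least $ct^{(g+1)/2}$. The $\zeta$-length of $[0,b]$ tends to 0.

REMARK 2. *We have $e^{-L-C\sqrt L\log L}\le Z(\lambda)\le e^{-L-c\sqrt L}$. The number $N$ of points of the path in $(t,2t)$ satisfies $E_\lambda N\ge c\sqrt L/\log^2L$.*

*Proof.* Take $A=1$ and keep only paths with exactly one point in each cell. They have $D\le C\sqrt L$ by (11), and each cell has $\lambda$-mass at least $L^{-C}$. This gives the lower bound.

On $[t,2t]$ the slope of $1/T$ is at least $ct^{-g-1}$ in absolute value. The path divides this interval into $N+1$ pieces, whose squared lengths sum to at least $t^2/(N+1)$. Hence $D\ge cL/(N+1)$. Since $\int_t^{2t}\lambda\le C$ and $\int_b^\epsilon\lambda\le C\log L$, the paths with a given $N$ contribute at most
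$$L^Ce^{-L}\,\frac{C^N}{N!}\,e^{-cL/(N+1)}$$
to $Z(\lambda)$. Summing separately over $N\le\sqrt L$ and $N>\sqrt L$ gives the upper bound.

Finally, the paths with $N+1\le\sqrt L/\log^2L$ contribute at most $e^{-L-c\sqrt L\log^2L}=o(Z(\lambda))$. This gives the bound on $E_\lambda N$. ∎

REMARK 3. *We have $E_\lambda\sum_{i=1}^nT(u_i)/u_i\le C$. If $g\le3$, then also $E_\lambda\sum_{i=1}^nu_i=o(\log(1/t))$.*

*Proof.* We delete one point at a time, a standard device for Gibbs point processes [15]. Call a point *interior* if it is neither the first nor the last point of the path in its cell. By (11), deleting an interior point $v$ increases the Riemann sum by at most $C_A$. The weight of the original path is thus at most $e^{C_A}\lambda(v)$ times that of the reduced path. The reduced path and $v$ determine the original one. So, for any $\phi\ge0$,
$$E_\lambda\sum_{i=1}^n\phi(u_i)\le2\sum_{j=1}^l\sup_{I_j}\phi+e^{C_A}\int_b^\epsilon\phi\lambda.\tag{12}$$

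Take $A=1$ and $\phi(v)=T(v)/v\le C(v^{g-1}+b/v)$. The integral in (12) is bounded. On $I_j$ we have $v^{g-1}\le\zeta^{-2}\le Cj^{-2}$. Also $b/v\le1$ on the lowest cell, and $b/v\le Ct^{(g-1)/2}\le C/l$ on the others. This proves the first claim.

Now let $g\le3$ and $\phi(v)=v$. On $I_j$ with $j\ge2$,
$$v\le\zeta^{-2/(g-1)}\le\frac1{(j-1)A}.$$
The right-hand side of (12) is therefore at most $C'_A+CA^{-1}\log(1/t)$, with $C$ independent of $A$. As $A$ is arbitrary, the second claim follows. ∎

*Proof of Lemma 3.* (i) Apply (10) with $\lambda=V'/V$ and $\lambda'=V'/a$. By (7) and Remark 3, $Z(V'/a)\ge cZ(V'/V)$. Remark 1 then gives $M\asymp1/Z(V'/V)$.

Next replace $t$ by $t'=t-t^{g+1}$ in (5), and $u_0$ by $(t'/t)^gu_0$. The range of $u_1,\dots,u_n$ grows. Each $1/T(u_i)$ changes by $O(1)$, because $u_i+t$ changes by $O(t^{g+1})$. The first interval becomes longer by at most $t^g$. The exponent therefore changes by $O(1)$, and $Z(t';V'/V,\epsilon)\ge cZ(t;V'/V,\epsilon)$.

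(ii) This follows from (i) and Remark 2.

(iii) For $d=2$, (4) gives
$$vV'(v)/V(v)=1+\tfrac12\beta_zv+O(v^2).\tag{13}$$
Using (10) in both directions, together with Remark 3, we get $Z(V'/V)=t^{o(1)}F(\epsilon)$, where $F(v)=Z(t;u\mapsto1/u,v)$. It remains to compare $F(\epsilon)$ with $F(1)=Z_0(t)$. By (5),
$$F(v)=\frac1b\int_0^b\kappa(u,v)\,du+\int_b^v\kappa(u,v)F(u)\frac{du}u.$$
For $v<v'$ this gives $F(v')\le F(v)+\int_v^{v'}F(u)\,du/u$. By Gronwall's lemma, $F(v')\le F(v)v'/v$. Hence $F(1)\le F(\epsilon)/\epsilon$, and $F(1)\ge c\int_{\epsilon/2}^\epsilon F\ge cF(\epsilon)$.

(iv) Let $\lambda_z$ and $\lambda_*$ be the functions $V'/V$ of the two wells. By (13), $\log(\lambda_*/\lambda_z)(v)\ge cv$ on $(0,\epsilon)$ for small $\epsilon$. By (10) and Remark 2,
$$\log\frac{Z(\lambda_*)}{Z(\lambda_z)}\ge ct\,E_{\lambda_z}N\ge\frac{c\,t^{-(g-3)/2}}{\log^2(1/t)}.$$
The result follows from (i). ∎

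### D. PROOF OF LEMMA 4

We first bound the record of an absorbed run.

REMARK 4. *For any $g$ and any schedule, almost surely on the event of absorption in $W$,*
$$f_k^*-f(z)\le C(k^{-1}\log\log k)^{2/d}\quad\text{for all large }k.$$

*Proof.* Define $u_j$ by $V(u_j)=2^{1-j}\log j$. The probability of spending iterations $2^j,\dots,2^{j+1}$ in $W$ without drawing a candidate of level at most $u_j$ is at most $j^{-2}$. Apply the Borel–Cantelli lemma and (4). ∎

(i) Suppose that at iteration $k=2^{j-1}$ the algorithm is in $W$ and $f_k^*-f(z)\le\hat t_j^{\,g+1}$. Then its offset is at least $\hat t_j-\hat t_j^{\,g+1}$ up to iteration $2^j$. By (C1) and Lemmas 2(i) and 3(i), it leaves $W$ by then with conditional probability at least
$$c\min\{1,2^j/M(\hat t_j)\}-\exp\{-c2^j\hat t_j^{\,gd/2}\}.$$
The sum of these bounds diverges. On the event of absorption, the supposition holds for all large $j$ by Remark 4. The conditional Borel–Cantelli lemma shows that this event has probability 0.

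(ii) Until the algorithm first leaves $W$ we have $s_k\le t_k$. Let $U^j$ be the fast chain with offset $\hat t_j$, started from 0 at iteration $2^j$. Let $A_j$ be the event that $U^j$ makes no move by iteration $2^{j+1}$ or stops by iteration $2^{j+2}$. By Lemma 2(i), we can choose a large $j_0$ with $\sum_{j\ge j_0}P[A_j]<1/4$.

Suppose that none of these events occurs, and that the algorithm has stayed in $W$ until the first move of $U^j$. After that move it is no higher than $U^j$. By (C2) it stays in $W$ up to iteration $2^{j+2}$, and hence until the first move of $U^{j+1}$. By induction it never leaves.

To start the induction, choose $\delta>0$ with $a(0)/a(\delta)\ge3/4$ at offset $\hat t_{j_0}$. With positive probability the algorithm stays in $W$ up to iteration $2^{j_0}$ and then has level at most $\delta$. This event is independent of the later driving variables. A fast chain started from $\delta$ at that time makes its first move together with $U^{j_0}$ with probability $a(0)/a(\delta)$. Until this move, (C2) keeps the algorithm in $W$. The conditional probability of never leaving $W$ is thus at least $1/2$. ∎

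### E. PROOF OF LEMMA 5

The next remark adapts the sequence of balls used in [13, Appendix B].

REMARK 5. *Let $Y_k$ lie in a fixed bounded set, and let $f(Y_k)-f_k^*\ge\eta$ for a fixed $\eta>0$. With probability at least $c$, the next step increases the distance from $x^*$ by at least $R/8$. If $\|Y_k-x^*\|\ge R/2$, then with probability at least $c$ it decreases this distance by at least $R/8$ and avoids any one prescribed well.*

*Consequently, once $f_k^*\le f^*+\epsilon/2$, each of the following happens with probability at least $c$ within a bounded number of iterations:*

- *from $K$, the algorithm reaches $B_\delta$, for any fixed $\delta>0$;*
- *from $K\setminus W^*$, it reaches $\{\|x\|\ge r_0+R\}$ without entering $W^*$.*

*Proof.* The temperature is at least $\alpha\eta^g$, so every candidate is accepted with probability at least $c$. Use the ball of radius $R/8$ centred at distance $R/4$ from $Y_k$ in the required direction. A well covers at most half of it.

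For the consequences, take $\eta=\epsilon/2$ outside $W^*$ and iterate. From a point within $R/2$ of $x^*$, one step reaches $B_\delta$ with probability at least $c$, whatever the temperature. ∎

Fix $\ell>f^*$. If some local minimum has value $\ell$, let $W$ be its well from the hypothesis. Otherwise let $W=\emptyset$. Let $K'$ be a closed ball centred at $x^*$ and containing $K$.

Every $x\in K'\setminus W$ with $f(x)\le\ell$ has points with $f<\ell$ arbitrarily close to it. By compactness there is $\eta\in(0,\ell-f^*)$ with the following property: if $x\in K'\setminus W$ and $f(x)\le\ell+2\eta$, then $S(x,R)\cap\{f<\ell-\eta\}$ has measure at least $\eta$.

Suppose that $f_k^*<\ell+\eta$ and $Y_k\in K'\setminus W$. If $f(Y_k)\le\ell+2\eta$ or $\|Y_k-x^*\|<R/2$, one step takes the record below $\ell-\eta$ with probability at least $c$. Otherwise Remark 5 gives a step towards $x^*$ that avoids $W$. So the record falls below $\ell-\eta$ within a bounded number of iterations, with probability at least $c$.

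By Lemma 1(ii), $K$ is visited infinitely often. Absorption in $W$ has probability 0, and every exit from $W$ lands in $K$. Hence $K\setminus W$ is also visited infinitely often. It follows that
$$P\bigl[\,|\lim_kf_k^*-\ell|<\eta\,\bigr]=0.$$
Countably many such intervals cover $(f^*,\infty)$. ∎

### F. PROOF OF LEMMA 6

Fix a large $k$. We work on the event $\{f_H^*\le f^*+\epsilon/2\}$, whose probability tends to 1.

Call iteration $i$ a *reset* if $Y_{i-1}\in W^*$ and $X_i\in W^*$ has level at most $\alpha t_k^g\xi_i$. From $W^*$, a reset has a fixed probability $q\ge ct_k^{gd/2}$, and its candidate level has a fixed law. Put $n=\lceil2q^{-1}\log k\rceil\le Cn_k$. Then $(1-q)^n\le k^{-2}$.

*Exits after a reset.* The fast chain with offset $t\ge t_k$ accepts every reset. The cycles between resets are therefore independent and identically distributed, with mean length $1/q$. Let $\pi(t)$ be the probability that the chain stops during a cycle. Wald's identity gives
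$$M_*(t)\le\frac1q+\frac1{q\pi(t)},\qquad\text{so}\qquad q\pi(t)\le\frac2{M_*(t)}.$$
After a reset at $i\le k$, the algorithm is no higher than the candidate, and its offset is at most $t_i$. By (C2),
$$P[\,i\text{ is a reset and }W^*\text{ is left before the next reset}\,]\le2/M_*(t_i).\tag{14}$$

*Waiting for a reset.* Let the algorithm be in $K$ at an iteration not earlier than $H$. Apply Lemma 2(ii) with some $p>gd+2/\gamma$. When $g=1$, the value $p=4d+12$ qualifies. Then $nt_H^p\to0$.

By Remark 5, the algorithm reaches $B_{\epsilon_1/4}$ in a bounded number of steps with probability at least $c$. By (C2) and Lemma 2(ii), it then stays in $W^*$ for $n$ more steps with probability at least $1/2$. So a reset occurs within $2n$ iterations with probability at least $c$.

Let a *round* consist of these $2n$ iterations, followed by the wait until the algorithm is again in $K$. By Lemma 1(ii) and the properties of $h$, a round lasts more than $l$ iterations with conditional probability at most $Ch(n)/h(\sqrt l)$. Suppose no reset occurs in $l$ iterations. Then, for some $j$, the first $j-1$ rounds contain no reset and the $j$th lasts more than $l/(2j^2)$ iterations. Therefore
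$$P[\text{no reset in the next }l\text{ iterations}]\le\sum_{j\ge1}(1-c)^{j-1}\frac{Cj^2h(n)}{h(\sqrt l)}\le\frac{Ch(n)}{h(\sqrt l)}.\tag{15}$$

*The last reset.* We have $\|Y_H\|\le\|Y_0\|+RH$. By Lemma 1(ii) and (15), the probability of no reset in $(H,k]$ is at most $C[h(H)+h(n)]/h(\sqrt k)=o(1)$.

Otherwise let $i$ be the last reset in $(H,k]$. If $Y_k\notin W^*$, the algorithm has left $W^*$ after $i$. Outside an event of total probability at most $1/k$, the first such exit occurs by iteration $i+n$. It lands in $K$, and no reset follows up to $k$. By (14) and (15), the contribution of $i$ is at most
$$\frac2{M_*(t_i)}\cdot\frac{Ch(n)}{h(\sqrt{(k-i-n)^+})}\le\frac{Ch(n_k)^2}{M_*(t_i)\,h(\sqrt{k-i})}.$$
Summing over $i$ gives (6). ∎

### G. PROOF OF LEMMA 7

By (2), the expected number of iterations $i\le k$ spent outside $W^*$ is $o(k)$. With probability tending to 1, at least $k/4$ of the first $k/2$ iterations are therefore spent in $W^*$. Since $kV(\bar t_k^{\,g+1})\to\infty$, the event
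$$E_k=\{f^*_{\lceil k/2\rceil}\le f^*+\bar t_k^{\,g+1}\}$$
has probability tending to 1.

Suppose that $t_k\ge\bar t_k$ for some large $k$. On $E_k$, consider the sojourns in $W^*$ between iterations $\lceil k/2\rceil$ and $k$. By (C1) and Lemma 3(i), each has conditional mean length at most $CM_*(\bar t_k)$. By Remark 5 and Lemma 1(iii), after each exit the algorithm fails to return within $k$ iterations with conditional probability at least $c/h(\sqrt k)$. The expected number of sojourns is thus at most $Ch(\sqrt k)$.

The expected time spent in $W^*$ during this period is then at most
$$CM_*(\bar t_k)h(\sqrt k)+k(1-P[E_k])=o(k).$$
For large $k$ this contradicts the first sentence of the proof. ∎

### H. PROOF OF THEOREM 2(a)

Put $\ell_k=\log\log k$, $b_k=t_k^g=(k\ell_k)^{-2/d}$ and $g'=(1+g)/2$. For a well $W$ of a local minimum $z$, let $r_k=f_k^*-f(z)$. Call $y_k=f(Y_k)-f_k^*$ the *gap*.

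*A positive gap tends to grow.* We claim that from any state in $W$ with gap $y>0$ and $0\le r\le y^{g'}$, the algorithm eventually leaves $W$ with probability at least $c$.

Let $y\le\bar y$, where $\bar y$ is a small constant. Until the next move the temperature is at least $\alpha y^g$. Each iteration produces a move with probability at least $e^{-1/\alpha}V(y^g)$. It produces a move within $W$ to a level at most $r+2y$ with probability at most $V(3y^{g'})$. Except with probability $Cy^{(g'-g)d/2}$, the next move therefore either leaves $W$ or at least doubles the gap without changing $r$.

Over successive doublings these exceptional probabilities sum to at most $1/2$, if $\bar y$ is small. Once $y>\bar y$, one step leaves $W$ with probability at least $c$. This proves the claim.

*Absorption has probability 0.* If $r_k<0$ for some $k$, the temperature in $W$ is bounded below from then on, and absorption is almost surely impossible. By Remark 4, we may therefore assume on the event of absorption that $0\le r_k\le C(\ell_k/k)^{2/d}$ for large $k$.

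When $y_k<b_k$, a candidate with level in $[r_k+b_k,r_k+2b_k]$ is accepted with probability at least $e^{-2/\alpha}$. By (4), such a candidate is drawn with probability at least $cb_k^{d/2}$ if $d\ge2$, and at least $cb_k(r_k+2b_k)^{-1/2}$ if $d=1$. Both bounds are at least $c/(k\ell_k^3)$, which is not summable.

Hence, on the event of absorption, $y_k\ge b_k$ infinitely often. At all such large $k$ we have $r_k\le y_k^{g'}$. By the claim and Lévy's zero–one law, absorption has probability 0. Lemma 5 now gives $f_k^*\to f^*$.

*The order of the record.* Take $W=W^*$ and put $\chi_k=kV(\min\{r_k,\epsilon\})$. A candidate falls in a given set of measure $s/k$ with probability at most $s/k$. Since $Y_0\ne x^*$,
$$\limsup_kP[\chi_k\le s]\le s.\tag{16}$$
After the first visit to $B_{\epsilon/2}$, the intervals between successive visits to $W^*$ have conditional means at most $C$, by Lemma 1(i) and Remark 5. So at least $k/\sqrt s$ visits occur before iteration $k$, except with probability $C/\sqrt s+o(1)$. At each visit the candidate falls in the sublevel set of measure $s/k$ with probability $s/k$. Hence
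$$\limsup_kP[\chi_k>s]\le C/\sqrt s+e^{-\sqrt s}.\tag{17}$$

*The gap is zero with high probability.* Fix $\delta\in(0,1)$ and put $j=\lceil\delta k\rceil$. If $r_k=r_j$, then $\chi_k/\chi_j=k/j\to1/\delta$. By (16) and (17), we therefore have $r_k<r_j$ and $\chi_j\le1/\delta$ outside an event whose upper limiting probability tends to 0 with $\delta$.

When $\chi_j\le1/\delta$, we have $r_i\le C_\delta k^{-2/d}$ for $j\le i\le k$. If also $y_i=0$, then $c_i=\alpha b_i=o(k^{-2/d})$, and an ascent is accepted with probability at most
$$\int_{r_i}^\epsilon e^{-(v-r_i)/c_i}\,dV(v)+e^{-\epsilon/(2c_i)}.$$
The integral is at most $Cc_i(r_i+c_i)^{d/2-1}$ for $d\ge2$, and at most $C\sqrt{c_i}$ for $d=1$. The whole expression is thus $o(1/k)$, uniformly in $i$. So, apart from an event of probability $o(1)$, no ascent from a zero gap occurs between $j$ and $k$.

The gap is zero whenever the record improves, and $r_k<r_j$ means that this happens in $(j,k]$. Hence $y_k=0$. Letting $\delta\to0$ gives $P[f(Y_k)=f_k^*]\to1$. Together with $f_k^*\to f^*$, this proves (2). ∎
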